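\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the bidirectional hierarchy of LMI stability conditions for discrete-time delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper concerns the LMI stability conditions that Gyurkovics, Kiss, Nagy and Tak\'acs derived from multiple summation inequalities for linear discrete-time systems with one constant delay. Their main theorem states that feasibility is preserved when the polynomial degrees or the number of summations are increased, the degrees being smaller than the delay. A short, self-contained proof of this theorem is given. Each LMI is shown to be equivalent to a strict Lyapunov-type inequality on the space of histories. Since this space is the same for all members of the family, both directions of the hierarchy follow from one comparison, without any block matrix computation.
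\end{abstract}

\section{Introduction}

Delays arise in a control loop whenever transport, measurement or computation takes time, and they can destroy stability. Stability tests in the form of linear matrix inequalities (LMIs) have therefore been studied extensively (see e.g. \cite{frid14} and its references).

The system considered in this paper is
\begin{equation}\label{sys}
x(t+1)=Ax(t)+A_d x(t-\tau), \qquad t=0,1,\ldots,
\end{equation}
with state $x(t)\in\mathbf{R}^n$, constant matrices $A$, $A_d$, a constant integer delay $\tau\geq 1$, and prescribed values $x(-\tau),\ldots,x(0)$. Lifting turns (\ref{sys}) into a delay-free system of dimension $n(\tau+1)$, whose Lyapunov inequality is an exact test, but an expensive one for long delays. Smaller LMIs are obtained by choosing a Lyapunov-Krasovskii functional (LKF) and bounding the sums in its forward difference by inequalities of Jensen or Wirtinger type (see e.g. \cite{nam15}, \cite{seur15d}).

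For continuous-time systems, Seuret and Gouaisbaut \cite{seur15h} built a sequence of such LMIs from Legendre polynomials and showed that it is a hierarchy: feasibility of one member implies feasibility of the next. Gyurkovics, Kiss, Nagy and Tak\'acs \cite{gknt} constructed a family of LMIs for (\ref{sys}) in which both the polynomial degrees and the number of nested summations vary. Their main result \cite[Theorem 4]{gknt} is that this family is a hierarchy in both directions. A continuous-time counterpart appears in \cite{gyt16}. The proofs in \cite{gknt} and \cite{gyt16} take the two directions separately and compare the matrices of neighbouring LMIs block by block. Most of the work is caused by the growth of these matrices with the degree, since negative definiteness has to be established in the added coordinates as well.

\emph{Our purpose is to prove the hierarchy theorem of \cite{gknt} without comparing matrices. First, each LMI is shown to be equivalent to a strict inequality for the LKF on the lifted state space (Theorem \ref{thm:equiv}). Second, the whole hierarchy is read off from this inequality in one step (Theorem \ref{thm:hier}).} Sections \ref{sec:sum} and \ref{sec:stab} also contain the construction of the LMIs, so no result of \cite{gknt} is assumed.

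We write $|v|_R^2=v^TRv$ for a symmetric matrix $R$, $I$ for an identity matrix and $\otimes$ for the Kronecker product. The real polynomials of degree at most $K$ form the space $\mathbf{P}_K$, with $\mathbf{P}_{-1}=\{0\}$, and $\mathbf{P}_K^n$ is its $\mathbf{R}^n$-valued version. Empty sums are zero and empty blocks are omitted.

\section{Summation inequalities with remainder}\label{sec:sum}

\subsection{Weights and orthogonal polynomials}

For $k\geq 1$ and real functions $g,h$ on $\{0,\ldots,\tau-1\}$, let
\[
\langle g,h\rangle_k=\sum_{i_1=0}^{\tau-1}\sum_{i_2=0}^{i_1}\cdots\sum_{i_k=0}^{i_{k-1}}g(i_k)h(i_k)
=\sum_{i=0}^{\tau-1}w_k(i)g(i)h(i).
\]
Counting the nonincreasing sequences of indices gives
\[
w_k(i)=\binom{\tau+k-2-i}{k-1},\qquad \sum_{i=0}^{\tau-1}w_k(i)=\binom{\tau+k-1}{k}.
\]
Thus $w_k$ is a polynomial of degree $k-1$ that is positive on $\{0,\ldots,\tau-1\}$, and $w_1=1$. Let $\|\cdot\|_k$ be the norm of this scalar product. Fix polynomials $p_{kj}$ of degree $j=0,\ldots,\tau-1$ that are orthogonal with respect to it, with any normalization. For vector-valued $g$, the product $\langle g,p_{kj}\rangle_k$ is formed componentwise.

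An integer vector $\nu=(\nu_1,\ldots,\nu_m)$, $m\geq1$, will be called \emph{admissible} if
\begin{equation}\label{adm}
0\leq\nu_1<\tau \qquad\mbox{and}\qquad -1\leq\nu_k\leq\nu_1-k+1,\quad k=2,\ldots,m.
\end{equation}
The LMIs of \cite{gknt} are defined for $\tau>\nu_1>\cdots>\nu_m\geq0$, and all these vectors are admissible. An admissible $\nu$ is fixed until Section \ref{sec:hier}.

\subsection{The remainder for functions}

Let $R_1,\ldots,R_m$ be positive semidefinite $n\times n$ matrices. For a function $g:\{0,\ldots,\tau-1\}\to\mathbf{R}^n$, define
\begin{gather*}
J_k(g)=\sum_{i=0}^{\tau-1}w_k(i)|g(i)|_{R_k}^2,\qquad
B_k(g)=\sum_{j=0}^{\nu_k}\frac{|\langle g,p_{kj}\rangle_k|_{R_k}^2}{\|p_{kj}\|_k^2},\\
D_k(g)=\min_{p\in\mathbf{P}_{\nu_k}^n}J_k(g-p).
\end{gather*}
The first lemma is the classical identity behind Bessel's inequality.

\begin{lem}\label{lem:pyth}
The minimum is attained, and $J_k(g)=B_k(g)+D_k(g)$.
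\end{lem}

\textbf{Proof.} Put $\hat g_j=\langle g,p_{kj}\rangle_k/\|p_{kj}\|_k^2$. For $p=\sum_{j=0}^{\nu_k}a_jp_{kj}$ with $a_j\in\mathbf{R}^n$, orthogonality gives
\[
J_k(g-p)=J_k(g)-B_k(g)+\sum_{j=0}^{\nu_k}\|p_{kj}\|_k^2\,|a_j-\hat g_j|_{R_k}^2 .
\]
The last sum is nonnegative and vanishes for $a_j=\hat g_j$. $\Box$

\medskip
By its definition, $D_k$ is nonnegative and does not increase when $\nu_k$ is increased.

\subsection{The remainder for differences}

Let $\mathcal{H}$ be the space of \emph{histories}, i.e. of functions $f:\{0,\ldots,\tau\}\to\mathbf{R}^n$. For $f\in\mathcal{H}$, write $\rho(i)=f(i+1)-f(i)$, $i=0,\ldots,\tau-1$, and
\[
\phi_l(f)=\sum_{i=0}^{\tau-1}p_{1l}(i)f(i),\qquad
\Phi(f)=\col\left\{f(\tau),\,f(0),\,\tfrac1\tau\phi_0(f),\ldots,\tfrac1\tau\phi_{\nu_1-1}(f)\right\}.
\]
If $q\in\mathbf{P}_{\nu_1}$, then $q(i-1)-q(i)$ belongs to $\mathbf{P}_{\nu_1-1}$, so it has an expansion $\sum_{l=0}^{\nu_1-1}\zeta_lp_{1l}(i)$. Summation by parts yields
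\begin{equation}\label{parts}
\sum_{i=0}^{\tau-1}q(i)\rho(i)=q(\tau-1)f(\tau)-q(-1)f(0)+\sum_{l=0}^{\nu_1-1}\zeta_l\phi_l(f)
=(z(q)\otimes I)\Phi(f),
\end{equation}
where $z(q)=[\,q(\tau-1),\,-q(-1),\,\tau\zeta_0,\ldots,\tau\zeta_{\nu_1-1}\,]$. By (\ref{adm}), this applies to $q=w_kp_{kj}$ for $0\leq j\leq\nu_k$. Let $Z_k$ have the rows $z(w_kp_{kj})$, and let $\mathcal{R}_k$ be block diagonal with the blocks $R_k/\|p_{kj}\|_k^2$, where $j=0,\ldots,\nu_k$. Then
\begin{equation}\label{Bk}
B_k(\rho)=\Phi(f)^T(Z_k\otimes I)^T\mathcal{R}_k(Z_k\otimes I)\Phi(f).
\end{equation}
For $\nu_k=-1$, the matrix of this quadratic form is understood to be zero.

\medskip
\textbf{Remark 1.} The summation inequalities of \cite{gknt} are the bound $J_k\geq B_k$ of Lemma \ref{lem:pyth} written in coordinates. Theorem 1 there results from expanding $w_kp_{kj}$ in the polynomials $p_{1l}$, and Theorem 2 there results from (\ref{Bk}).

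\medskip
Let $\mathcal{H}_0$ be the subspace of histories for which $\rho$ coincides with an element of $\mathbf{P}_{\nu_1}^n$. If $R_1>0$, these are exactly the histories with $D_1(\rho)=0$.

\begin{lem}\label{lem:bij}
$\Phi$ maps $\mathcal{H}_0$ bijectively onto $\mathbf{R}^{n(\nu_1+2)}$.
\end{lem}

\textbf{Proof.} Let $f\in\mathcal{H}_0$ and $\Phi(f)=0$. By (\ref{parts}), each component of $\rho$ is $\langle\cdot,\cdot\rangle_1$-orthogonal to $\mathbf{P}_{\nu_1}$, hence to itself. So $\rho=0$, and $f(0)=0$ gives $f=0$. This proves injectivity. An element of $\mathcal{H}_0$ is determined by a free choice of $f(0)\in\mathbf{R}^n$ and $\rho\in\mathbf{P}_{\nu_1}^n$. As $\nu_1<\tau$, it follows that $\dim\mathcal{H}_0=n(\nu_1+2)$, which proves surjectivity. $\Box$

\section{Stability analysis on the space of histories}\label{sec:stab}

If $f(i)=x(t-\tau+i)$ for a solution of (\ref{sys}), then the history at time $t+1$ is
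\[
f^+=\bigl(f(1),\ldots,f(\tau),\,Af(\tau)+A_df(0)\bigr).
\]
Put $\widetilde x(f)=\col\{f(\tau),\phi_0(f),\ldots,\phi_{\nu_1-1}(f)\}$. The LKF of \cite{gknt} is the quadratic form on $\mathcal{H}$ given by
\begin{equation}\label{V}
V(f)=|\widetilde x(f)|_P^2+\sum_{i=0}^{\tau-1}|f(i)|_Q^2
+\sum_{k=1}^m\sum_{i=0}^{\tau-1}w_k(i)\sum_{s=i}^{\tau-1}|\rho(s)|_{R_k}^2 ,
\end{equation}
where $P$ and $Q$ are symmetric matrices of order $n(\nu_1+1)$ and $n$.

Let $e_i$ be the matrix that selects the $i$th block of $\Phi(f)$, and set
\begin{align*}
\mathcal{A}&=Ae_1+A_de_2, & \Gamma&=\col\{e_1,\tau e_3,\ldots,\tau e_{\nu_1+2}\},\\
\Lambda_l&=\tau e_{l+3}+z(p_{1l})\otimes I, & \Lambda&=\col\{\mathcal{A},\Lambda_0,\ldots,\Lambda_{\nu_1-1}\}.
\end{align*}
Since $\phi_l(f^+)-\phi_l(f)$ is the sum (\ref{parts}) with $q=p_{1l}$, we have
\begin{equation}\label{GL}
\widetilde x(f)=\Gamma\Phi(f),\qquad \widetilde x(f^+)=\Lambda\Phi(f).
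\end{equation}
The LMI $\mathcal{L}_\nu$ is the condition $M<0$, where
\begin{align}
M={}&\Lambda^TP\Lambda-\Gamma^TP\Gamma+e_1^TQe_1-e_2^TQe_2\nonumber\\
&+\sum_{k=1}^m\binom{\tau+k-1}{k}(\mathcal{A}-e_1)^TR_k(\mathcal{A}-e_1)
-\sum_{k=1}^m(Z_k\otimes I)^T\mathcal{R}_k(Z_k\otimes I).\label{M}
\end{align}
It is called \emph{feasible} if it holds for some positive definite $P,Q,R_1,\ldots,R_m$.

\medskip
\textbf{Remark 2.} $M$ is the matrix $\Psi^1+\Psi^2-\Psi^3$ of \cite[Theorem 3]{gknt}. The weight used there is $(k-1)!\,w_k$. This multiplies $Z_k$ by $(k-1)!$ and divides $\mathcal{R}_k$ by $(k-1)!$, and the factor $1/(k-1)!$ in $\Psi^3$ cancels the change.

\medskip
The next theorem is the key step. Note that its sum starts at $k=2$, and that $P$ and $R_2,\ldots,R_m$ may be singular.

\begin{thm}\label{thm:equiv}
Let $\nu$ be admissible, $P,Q$ symmetric, $R_1>0$ and $R_2,\ldots,R_m\geq0$. Then $M<0$ if and only if
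\begin{equation}\label{W}
W(f):=V(f^+)-V(f)+\sum_{k=2}^mD_k(\rho)<0\qquad\mbox{for all } f\in\mathcal{H}\setminus\{0\}.
\end{equation}
\end{thm}

\textbf{Proof.} Put $\rho(\tau)=f^+(\tau)-f(\tau)=(\mathcal{A}-e_1)\Phi(f)$. Passing from $f$ to $f^+$ replaces $\rho(s)$ by $\rho(s+1)$, so telescoping in (\ref{V}) gives
\begin{align*}
V(f^+)-V(f)={}&|\widetilde x(f^+)|_P^2-|\widetilde x(f)|_P^2+|f(\tau)|_Q^2-|f(0)|_Q^2\\
&+\sum_{k=1}^m\binom{\tau+k-1}{k}|\rho(\tau)|_{R_k}^2-\sum_{k=1}^mJ_k(\rho).
\end{align*}
By (\ref{Bk}), (\ref{GL}) and (\ref{M}), the form $\Phi(f)^TM\Phi(f)$ is the same expression with $B_k$ in place of $J_k$. Lemma \ref{lem:pyth} therefore yields
\begin{equation}\label{key}
W(f)=\Phi(f)^TM\Phi(f)-D_1(\rho).
\end{equation}

Suppose that $M<0$. Then $W(f)\leq0$, and equality requires both $\Phi(f)=0$ and $f\in\mathcal{H}_0$. By Lemma \ref{lem:bij}, this means $f=0$.

Conversely, suppose (\ref{W}). By Lemma \ref{lem:bij}, every vector $\xi\neq0$ equals $\Phi(f)$ for some nonzero $f\in\mathcal{H}_0$. For this $f$ we have $D_1(\rho)=0$, so $\xi^TM\xi=W(f)<0$. $\Box$

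\medskip
The stability criterion \cite[Theorem 3]{gknt} is an immediate consequence.

\begin{cor}
If $\mathcal{L}_\nu$ is feasible for an admissible $\nu$, then (\ref{sys}) is asymptotically stable.
\end{cor}

\textbf{Proof.} The first two terms of (\ref{V}) together are positive definite on $\mathcal{H}$, and the third is nonnegative. Moreover, $V(f^+)-V(f)\leq W(f)<0$ for $f\neq0$. Thus $V$ is a strict quadratic Lyapunov function for the linear map $f\mapsto f^+$. $\Box$

\medskip
\textbf{Remark 3.} For $m=1$ and $R_1>0$, Theorem \ref{thm:equiv} says that the LMI holds exactly when $V$ strictly decreases from every nonzero history. In this sense the summation inequality loses nothing for this functional. A related fact was proved in \cite{zhang17}: for a simple continuous-time LKF, the Jensen and the Wirtinger-based inequalities lead to equivalent criteria.

\section{The hierarchy of stability conditions}\label{sec:hier}

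We now compare the LMIs for different $\nu$, using the order of \cite{gknt}.

\begin{defi}
We write $\mathcal{L}_\nu\prec\mathcal{L}_{\nu'}$ if feasibility of $\mathcal{L}_\nu$ implies feasibility of $\mathcal{L}_{\nu'}$ for every delay at which both are defined, i.e. for every $\tau>\max\{\nu_1,\nu_1'\}$.
\end{defi}

The hierarchy table of \cite{gknt} is
\[
\begin{array}{llll}
\mathcal{L}_{(0)} & \mathcal{L}_{(1)} & \mathcal{L}_{(2)} & \cdots\\
 & \mathcal{L}_{(1,0)} & \mathcal{L}_{(2,1)} & \cdots\\
 & & \mathcal{L}_{(2,1,0)} & \cdots\\
 & & & \ddots
\end{array}
\]
Theorem 4 of \cite{gknt} consists of relations (\ref{right}) and (\ref{down}) below, which describe a step to the right and a step downwards.

\begin{thm}\label{thm:hier}
Let $\nu=(\nu_1,\ldots,\nu_m)$ and $\nu'=(\nu'_1,\ldots,\nu'_{m'})$ be admissible, with $m\leq m'$ and $\nu_k\leq\nu_k'$ for $k=1,\ldots,m$. Then $\mathcal{L}_\nu\prec\mathcal{L}_{\nu'}$. In particular, for all $\ell\geq1$ and $d\geq\ell-1$,
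\begin{align}
\mathcal{L}_{(d,d-1,\ldots,d+1-\ell)}&\prec\mathcal{L}_{(d+1,d,\ldots,d+2-\ell)},\label{right}\\
\mathcal{L}_{(d,d-1,\ldots,d+1-\ell)}&\prec\mathcal{L}_{(d,d-1,\ldots,d+1-\ell,d-\ell)}.\label{down}
\end{align}
\end{thm}

\textbf{Proof.} Let $P,Q,R_1,\ldots,R_m$ be a positive definite solution of $\mathcal{L}_\nu$. Mark the objects belonging to $\nu'$ by a prime, and take
\[
P'=\diag\{P,0\},\qquad Q'=Q,\qquad R_k'=R_k\ \ (k\leq m),\qquad R_k'=0\ \ (k>m).
\]
Since $\widetilde x'(f)$ begins with $\widetilde x(f)$, we have $V'=V$. Also $D_k'\leq D_k$ for $k\leq m$, and $D_k'=0$ for $k>m$. Hence $W'\leq W$ on $\mathcal{H}$. By Theorem \ref{thm:equiv} for $\nu$, the form $W$ is negative definite. So is $W'$, and Theorem \ref{thm:equiv} for $\nu'$ gives $M'<0$.

Finally, $M'$ depends linearly on the decision variables. Therefore $M'<0$ persists when $\varepsilon I$ is added to each of them with $\varepsilon>0$ small enough, and this makes them all positive definite. $\Box$

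\medskip
\textbf{Remark 4.} The index range in \cite[Theorem 4]{gknt} includes $d=\ell-1$ in (\ref{down}), where the last degree is $-1$. This case is covered by (\ref{adm}), the corresponding lower bound $B_{\ell+1}$ being an empty sum. Theorem \ref{thm:hier} also applies to vectors $\nu$ that do not occur in the table.

\section{Example and discussion}

\subsection{An example}

The argument can be followed by hand for $x(t+1)=x(t)-\frac12x(t-2)$. Take $\nu=(0)$, $P=R_1=8$ and $Q=3$, and write $a=f(2)$, $b=f(0)$. Then
\[
\Phi^TM\Phi=8\bigl((a-\tfrac b2)^2-a^2\bigr)+3(a^2-b^2)+4b^2-4(a-b)^2=-a^2-b^2 .
\]
This form does not involve $f(1)$. The remainder $D_1(\rho)=4(a-2f(1)+b)^2$ does, and (\ref{key}) gives a negative definite $W$ on the three-dimensional space $\mathcal{H}$.

For $\nu'=(1)$ and $p_{10}=1$, the added coordinate is $c=(f(0)+f(1))/2$, and $D_1'=0$. With $P'=\diag\{8,0\}$ we obtain, without forming $\Lambda'$, $\Gamma'$ or $Z_1'$,
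\[
\Phi'^TM'\Phi'=W=-a^2-b^2-4(a+3b-4c)^2 .
\]

\subsection{Discussion}

Lemma \ref{lem:pyth}, summation by parts and the forward difference of $V$ are needed in any case to derive the LMI. Beyond these, the proof of the hierarchy consists of Lemma \ref{lem:bij}, the two implications after (\ref{key}), and the comparison $W'\leq W$.

In \cite{gknt}, the step to the right requires recursions in the degree for each matrix occurring in (\ref{M}), the isolation of one new term of the last sum, the nonvanishing of a leading expansion coefficient, and a triangular congruence. The step downwards is a second computation. The proof in \cite{gyt16} has the same structure. These steps are absent above because the degree $\nu_1$ enters (\ref{W}) only through the class of functionals (\ref{V}), and this class grows with $\nu_1$. The only nondegeneracy statement needed is Lemma \ref{lem:bij}, which concerns a single LMI and involves no coefficients.

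Several ingredients are borrowed. The functional and the LMIs are those of \cite{gknt}, and so is the use of a small multiple of the identity to restore positive definiteness. Extending $P$ by a zero block, so that the functional is unchanged, goes back to \cite{seur15h}. It is also the starting point of the proof sketched for \cite[Lemma 2]{baj22}, whose omitted details rest on the structure of the LMI matrices. Equality in Bessel's inequality for polynomials is classical, and is recorded in the context of delay systems in \cite[Lemma 1]{baj22}. The view of a discrete LKF as a quadratic form of the lifted state can be found in \cite{hetel08}. What is added here is the equivalence in Theorem \ref{thm:equiv} and its use to compare the LMIs.

\section{Conclusion}

For linear discrete-time systems with one constant delay, each multiple summation LMI of \cite{gknt} was shown to be equivalent to the negative definiteness of a quadratic form on the space of histories. For a fixed functional, this form cannot increase when the degrees are raised within the admissible range or when further summation terms are added with zero matrices. The bidirectional hierarchy follows from this observation and one small perturbation.

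\end{document}
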